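# Explicit Convergence Regions of Newton-Type Methods for Fritz John Systems of Randomly Perturbed Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Herrich proved that the LP-Newton method and the constrained Levenberg-Marquardt method converge quadratically near the Fritz John (FJ) points of a generic, sufficiently smooth generalized Nash equilibrium problem. Their result gives no size for the region of convergence. We obtain an explicit size. Let the problem functions have locally Lipschitz second derivatives, and perturb them by random quadratic polynomials whose coefficients are bounded and have a bounded density. With probability at least $1-\delta$, a damped Newton method with one linear system per step converges quadratically from every point over a given cube that satisfies the sign constraints and has residual at most $\rho$. Up to logarithms, $\rho$ equals $\delta$ divided by a constant that is singly exponential in the dimensions. The two methods above converge quadratically from residuals at most $\rho^2$ if slack variables are used, and $\rho^4$ otherwise. For polynomial problems, affine perturbations suffice and the logarithms disappear. An example shows that the linear dependence of $\rho$ on $\delta$ and an exponential constant are unavoidable.

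## 1. Introduction

We study a generalized Nash equilibrium problem (GNEP) with $N\ge2$ players, in which player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$ so as to solve

$$\theta_\nu(x^\nu,x^{-\nu})\to\min_{x^\nu}\quad\text{s.t.}\quad g_i(x^\nu,x^{-\nu})\le0\quad(i\in I_\nu).\tag{1.1}$$

Here $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ collects all strategies. The sets $I_\nu\subseteq\{1,\dots,m\}$ are arbitrary, so a constraint may belong to one player, to several, or to all. Throughout, all $\theta_\nu$ and $g_i$ have locally Lipschitz continuous second derivatives.

Dorsch, Jongen and Shikhman [5] described the generic structure of the Fritz John (FJ) points of a GNEP and analyzed a Newton-type method under strict complementarity. For constraints shared by all players, Fischer and Herrich [10] removed strict complementarity. They showed that a full row rank condition holds at all FJ points for an open and dense set of problems. By [8, 9, 11], this gives local quadratic convergence of the LP-Newton method [9] and the constrained Levenberg-Marquardt method [13]. Later genericity results concern normalized equilibria [17] and polynomial GNEPs [15]. A recent method based on linear complementarity subproblems converges quadratically under stability assumptions at the solution [4]. For optimization problems, nondegeneracy under almost all perturbations is treated in [6, 19].

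These genericity results are qualitative. Within the generic class of [10], the radius of convergence can be doubly exponentially small in $n$, even for quartic problems with small coefficients (Example 6.1).

Our main result, Corollary 4.5, is a quantitative form of the theorem of [10]. Fix a cube of strategies and $\delta\in(0,1)$. Perturb the problem functions by random quadratic polynomials, whose $P$ coefficients are bounded and have a bounded joint density. Put

$$\rho=\frac{\delta}{C^P\log_2^N(2/\delta)},$$

where $C$ is polynomial in the dimensions and in the bounds specified below. With probability at least $1-\delta$, the following statements hold simultaneously for all starting points over the cube that satisfy the sign constraints.

- If the residual is at most $\rho$, an error bound holds with constant $1/\rho$. Moreover, a damped Newton method that solves only linear systems converges quadratically.
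- If the residual is at most $\rho^2$, the two methods of [10] converge quadratically in the formulation with slack variables. Without slack variables, $\rho^4$ suffices.

The genericity theorem of [10] follows (Remark 4.6). For polynomial problems we remove the logarithms and perturb only $n+m$ coefficients of affine terms. The dependence of $\rho$ on $\delta$ is optimal up to the logarithms. We do not claim that the thresholds $\rho^2$ and $\rho^4$ are optimal.

The viewpoint is that of smoothed analysis [3, 18]. The closest quantitative results we know are Yomdin's estimates for near-critical values [20] and their refinement in [14]. Our polynomial result rests on a version of them. For nonpolynomial maps, such estimates need an order of smoothness that grows with the dimension of the solution set, and shared constraints typically make this dimension positive. We estimate a volume in the space of second-order jets instead. This is a quantitative use of Gromov's approach to transversality, see [2]. The main difficulty is that the players' blocks in an approximate left null vector of the Jacobian may have very different sizes, so that the resulting conditions on the jet are nearly dependent. Lemma 4.2 and Proposition 4.3 resolve this difficulty.

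We now fix the setting. Let $z=(x,\xi,\lambda,w)\in\mathbb R^s$ consist of the strategies, the multipliers $\xi_\nu$ and $\lambda^\nu_i$ $(i\in I_\nu)$, and slack variables $w\in\mathbb R^m$. Define

$$\Psi_\nu(z):=\xi_\nu\nabla_{x^\nu}\theta_\nu(x)+\sum_{i\in I_\nu}\lambda_i^\nu\nabla_{x^\nu}g_i(x),\qquad e_\nu(z):=\xi_\nu+\sum_{i\in I_\nu}\lambda_i^\nu-1,$$

and $H(z):=(\Psi(z),e(z),g(x)+w)$. The FJ points are the solutions of

$$F(z):=\begin{pmatrix}H(z)\\ (\min\{w_i,\lambda_i^\nu\})_{\nu,\ i\in I_\nu}\end{pmatrix}=0\quad\text{s.t.}\quad z\in\Omega:=\{z\mid \xi,\lambda,w\ge0\}.\tag{1.2}$$

The *residual* is $r(z):=\|F(z)\|$.

Let $Q_R:=[-R,R]^n$ with $R\ge1$. Let $L\ge1$ bound, on $Q_{R+2}$, the values, gradients and Hessians of all problem functions and the Lipschitz constants of the Hessians. We call a random vector in $\mathbb R^k$ *$\varphi$-bounded* if it takes values in $[-1,1]^k$ and has a density bounded by $\varphi^k$. For example, the uniform distribution on a subcube of side $1/\varphi$ has this property.

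Section 2 describes the methods, and Section 3 analyzes them under a uniform rank condition. Sections 4 and 5 estimate the probability that this condition fails. Section 6 contains the examples.

Vector norms are Euclidean unless stated otherwise. For a matrix $A$, let $\sigma(A):=\min_{\|u\|=1}\|A^\top u\|$. Put $\Lambda:=s+L+R$, and add $\varphi$ and the degree bound $D$ to $\Lambda$ where these occur. The letter $C$ denotes a power of $\Lambda$ whose exponent is a positive absolute constant, and $c$ denotes the reciprocal of such a power. The exponents may change from one occurrence to the next. In a hypothesis, $c$ is understood to be a sufficiently small number of this kind.

## 2. Newton-type methods for the FJ system

A *selection* at $z\in\Omega$ picks, from each pair $(w_i,\lambda_i^\nu)$, a variable that attains the minimum. Replacing the minima in $F$ by the selected variables gives a differentiable map $F^z$, whose Jacobian at $z$ is denoted by $G(z)$. Setting the selected variables to zero gives a point $\hat z\in\Omega$ that satisfies complementarity, and

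$$\|\hat z-z\|\le r(z).\tag{2.1}$$

As in [9, 11], we will use that the minima are nonnegative on $\Omega$, so that

$$r(z')\le\|F^z(z')\|\quad\text{for all }z'\in\Omega.\tag{2.2}$$

The LP-Newton method moves from $z$ to $z+d$, where $(d,\gamma)$ solves

$$\gamma\to\min\quad\text{s.t.}\quad\|F(z)+G(z)d\|\le\gamma\|F(z)\|^2,\quad\|d\|\le\gamma\|F(z)\|,\quad z+d\in\Omega.\tag{2.3}$$

In (2.3) the maximum norm may be used, which gives a linear program. The constrained Levenberg-Marquardt method obtains $d$ from

$$\|F(z)+G(z)d\|^2+r(z)^2\|d\|^2\to\min\quad\text{s.t.}\quad z+d\in\Omega.\tag{2.4}$$

System (1.2) is the formulation of [10, Remark 3.2]. Substituting $w=-g(x)$ gives the *formulation without slack variables*, which is [10, (3.1)].

Our third method uses least-norm steps, which go back to Ben-Israel [1], and a damping in the spirit of Polyak and Tremba [16]. It preserves signs and complementarity by freezing small variables. For $\tau\ge0$, call a variable *$\tau$-free* at $z$ if it is a component of $x$, or a component of $(\xi,\lambda,w)$ larger than $\tau$. Let $H'_\tau(z)$ consist of the columns of $H'(z)$ that belong to $\tau$-free variables.

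**Algorithm 2.1.** Given $z^0\in\Omega$ and a selection at $z^0$, put $z:=\hat z^0$ and $\tau:=1$. While $H(z)\ne0$, repeat the following pass.

1. Seek the least-norm solution $d$ of $H'(z)d=-H(z)$ that changes only $\tau$-free variables. If it exists, put $\alpha:=\min\{1,\tau/\|d\|\}$.
2. Replace $z$ by $z+\alpha d$ if $d$ exists and
$$\|d\|\le\|H(z)\|/\tau,\qquad\|H(z+\alpha d)\|\le(1-\alpha/2)\|H(z)\|.$$
Otherwise, halve $\tau$.

Since $\|\alpha d\|\le\tau$, positive components of $(\xi,\lambda,w)$ stay positive, and zero components stay zero. Hence all iterates lie in $\Omega$ and satisfy $r(z)=\|H(z)\|$.

## 3. Convergence under a uniform full row rank condition

The following condition depends on a parameter $\varepsilon\in(0,1]$. None of the methods needs to know $\varepsilon$.

**Condition 1.** *Every $z\in\Omega$ with $x\in Q_{R+1}$ and $r(z)\le\varepsilon$ satisfies $\sigma(H'_\varepsilon(z))\ge\varepsilon$.*

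If all constraints are shared and $z$ is an FJ point, full row rank of $H_0'(z)$ is equivalent to [10, Condition 4]. To see this, delete the rows of the inactive constraints together with the unit columns of their slack variables. Condition 1 is a uniform version of this property.

**Proposition 3.1.** *Condition 1 holds for some $\varepsilon$ if and only if $H_0'(z)$ has full row rank at every FJ point with $x\in Q_{R+1}$.*

*Proof.* Adding columns does not decrease $\sigma$, which proves necessity. Conversely, suppose that Condition 1 fails at $z^k$ for $\varepsilon=1/k$. These points are bounded, so a subsequence converges to an FJ point $z^*$. Variables that are $0$-free at $z^*$ are eventually $1/k$-free at $z^k$. Hence $\sigma(H_0'(z^*))=0$. □

On the convex set $\mathcal B:=\{z\mid x\in Q_{R+2},\ \|(\xi,\lambda)\|_\infty\le3\}$, the norm and the Lipschitz constant of $H'$ are bounded by some $M\in[1,C]$. The set $\mathcal B$ contains the unit ball around every point considered in Condition 1.

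**Theorem 3.2.** *Let Condition 1 hold, and let $z^0\in\Omega$ satisfy $x^0\in Q_{R+1/2}$ and $r(z^0)\le c\varepsilon$. Then Algorithm 2.1 stops at an FJ point $\bar z$ or converges Q-quadratically to one, and*

$$\|\bar z-z^0\|\le C\,r(z^0)/\varepsilon\le1/8.\tag{3.1}$$

*The variables selected at $z^0$ vanish at $\bar z$. For $0<\mathrm{tol}\le1/4$, the residual is at most $\mathrm{tol}$ after at most $C/\varepsilon+\log_2\log_2(1/\mathrm{tol})$ passes.*

*Proof.* By (2.1), $r(\hat z^0)\le(1+M)r(z^0)\le\varepsilon$, and the residual never increases afterwards. Consider an iterate with $x\in Q_{R+1}$ and residual $r$. If $\tau\le\varepsilon/M$, Condition 1 shows that $d$ exists and $\|d\|\le r/\varepsilon\le r/\tau$. Using $\alpha\|d\|\le\tau$, we get

$$\|H(z+\alpha d)\|\le(1-\alpha)r+\tfrac M2\alpha^2\|d\|^2\le(1-\alpha)r+\tfrac{M\tau}{2\varepsilon}\alpha r\le(1-\tfrac\alpha2)r.$$

So the step is accepted. Therefore $\tau\ge\tau_*:=\varepsilon/(2M)$ as long as $x\in Q_{R+1}$. An accepted step with new residual $r^+$ satisfies

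$$\|\alpha d\|\le\alpha r/\tau\le2(r-r^+)/\tau_*.\tag{3.2}$$

Summing (3.2) and adding (2.1) bounds the length of the path by $Cr(z^0)/\varepsilon\le1/8$. By induction, $x$ never leaves $Q_{R+1}$. The iterates have a limit $\bar z$ satisfying (3.1), and at most $\log_2(1/\tau_*)$ passes are rejected.

If an accepted step has $\alpha<1$, then $r-r^+\ge\tau r/(2\|d\|)\ge\tau_*^2/2$. If $\alpha=1$, the residual is at least halved. Thus $r\le\tau_*^2$ after at most $C/\varepsilon$ passes. From then on, accepted steps have $\|d\|\le r/\tau\le\tau$. Hence $\alpha=1$ and

$$r^+\le\min\{r/2,\ Mr^2/(2\tau_*^2)\}.$$

After $\lceil\log_2M\rceil$ further steps, the number $Mr/\tau_*^2$ is at most one, and each step then replaces it by at most half its square. This proves the bound on the number of passes and shows that $\bar z$ is an FJ point. Finally, (3.2) gives $\|z-\bar z\|\le2r/\tau_*$, while $r\le M\|z-\bar z\|$. So the convergence is Q-quadratic. □

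The next proof follows the pattern of [8, 9] and keeps track of the constants.

**Theorem 3.3.** *Let Condition 1 hold, and let $z^0\in\Omega$ satisfy $x^0\in Q_R$ and $r(z^0)\le c\varepsilon^2$. Then every sequence generated by (2.3) or (2.4) stops at an FJ point $\bar z$ or converges Q-quadratically to one. Moreover,*

$$\|\bar z-z^0\|\le1/8,\qquad r(z^k)\le2^{1-2^k}r(z^0).$$

*For the formulation without slack variables, the same holds if $r(z^0)\le c\varepsilon^4$.*

*Proof.* Let $z\in\Omega$, $x\in Q_{R+1/2}$ and $0<r:=r(z)\le c\varepsilon^2$. We first find a step $d$ with

$$z+d\in\Omega,\qquad\|d\|\le\Gamma r,\qquad\|F(z)+G(z)d\|\le\Gamma r^2.\tag{3.3}$$

With slack variables, take $\Gamma=C/\varepsilon$. By Condition 1, the equation $H'(z)d'=-H(z)-H'(z)(\hat z-z)$ has a solution in the $\varepsilon$-free variables with $\|d'\|\le(1+M)r/\varepsilon\le\varepsilon$. The selected variables are at most $r$, so they are not $\varepsilon$-free. Hence $d:=\hat z-z+d'$ satisfies (3.3), even with $F(z)+G(z)d=0$.

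Without slack variables, take $\Gamma=C/\varepsilon^2$. Apply Theorem 3.2 with $w=-g(x)$ and the selection that defines $G(z)$. It gives a feasible zero $z+d$ of $F^z$ with $\|d\|\le Cr/\varepsilon$. Taylor's formula yields (3.3).

Comparing objective values shows that every solution of (2.3) or (2.4) satisfies (3.3) with $C\Gamma$ in place of $\Gamma$. If $C\Gamma r\le1$, then (2.2) and Taylor's formula give $r^+\le C\Gamma^2r^2$. For $r(z^0)\le c/\Gamma^2$, induction gives the stated residual bound and a path length of at most $C\Gamma r(z^0)\le1/8$. The limit $\bar z$ is an FJ point, and

$$\|z^{k+1}-\bar z\|\le C\Gamma r(z^{k+1})\le C\Gamma^3r(z^k)^2\le C\Gamma^3\|z^k-\bar z\|^2.\qquad\square$$

## 4. Probability of the uniform full row rank condition

Write the problem functions as $f_j$ $(j\in J)$, where $|J|=N+m$ and $f_i=g_i$ for constraint indices $i$. Let $J_\nu\subseteq J$ index the objective and the constraints of player $\nu$, and put $\mu^\nu:=(\xi_\nu,\lambda^\nu)\in\mathbb R^{J_\nu}$. We consider the perturbed functions

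$$f_j(x)+\omega_j^0+(\omega_j^1)^\top x+\tfrac12x^\top\omega_j^2x\qquad(j\in J)\tag{4.1}$$

with symmetric matrices $\omega_j^2$. A symmetric matrix is identified with its upper triangle, so the coefficients form a vector

$$\omega\in\mathbb R^P,\qquad P:=(N+m)(n+1)(n+2)/2.$$

Note that $s\le P\le s^3$. For $\omega\in[-1,1]^P$, the perturbed functions satisfy our bounds with $C$ in place of $L$. Thus the constants of Section 3 can be chosen independently of $\omega$.

We first describe what happens when Condition 1 fails.

**Lemma 4.1.** *Let $\varepsilon\le c$, and let Condition 1 fail at $z$. Put $S_\nu:=\{j\in J_\nu\mid\mu_j^\nu>\varepsilon\}$ and $\mathcal A:=\{i\mid w_i\le\varepsilon\}$. Then*

$$\tfrac12\le\sum_{j\in S_\nu}\mu_j^\nu\le2,\qquad\Big\|\sum_{j\in S_\nu}\mu_j^\nu\nabla_{x^\nu}f_j(x)\Big\|\le C\varepsilon.\tag{4.2}$$

*Moreover, there is $u=(p,0,q)\in\mathbb R^n\times\mathbb R^N\times\mathbb R^m$ with $1/2\le\|u\|\le1$, $q_i=0$ for $i\notin\mathcal A$, and $\|H'_\varepsilon(z)^\top u\|\le C\varepsilon$.*

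*Proof.* The estimates (4.2) follow from $r(z)\le\varepsilon$. Take a unit vector $(p,u^0,q)$ whose product with $H'_\varepsilon(z)$ has norm less than $\varepsilon$. The column of $w_i$ gives $|q_i|<\varepsilon$ for $i\notin\mathcal A$. For $j\in S_\nu$, the column of $\mu_j^\nu$ gives $|p_\nu^\top\nabla_{x^\nu}f_j(x)+u^0_\nu|<\varepsilon$. Summing with the weights $\mu_j^\nu$ and using (4.2), we obtain $|u_\nu^0|\le C\varepsilon$. Now replace $u^0$ and the $q_i$ with $i\notin\mathcal A$ by zero. □

The next lemma will bound the average number of essentially different pairs $(p_\nu,\mu^\nu)$ that one player can contribute. Let $1\le a,k\le s$, $0<\eta\le t\le1$ and $h:=\eta/t$. For $B\in\mathbb R^{a\times k}$, let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values, continued by zeros, and define

$$W_t(B):=\mathbf 1\{\sigma_k\le\eta,\ \sigma_a\le2h\}\ \prod_{i=1}^a\frac1{\max\{\sigma_i,h\}}\ \prod_{i=1}^{k-1}\max\Big\{1,\frac t{\max\{\sigma_i,\eta\}}\Big\}.$$

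**Lemma 4.2.** *For every unit vector $q\in\mathbb R^k$ and every $\beta\ge t$,*

$$\int_{\|B\|_F\le1}W_t(B)\,\mathbf 1\{\|Bq\|\le\beta\}\,dB\le C^{ak}\beta^a.$$

*Proof.* Put $l:=\min\{a,k\}$. By orthogonal invariance, the integral does not depend on $q$, so we may average over the unit sphere. The set $\{q\mid\|q\|\le1,\ \|Bq\|\le\beta\}$ is convex, contains the origin, and lies in a box with half-sides $\min\{1,\beta/\sigma_i\}$. Hence the average of $\mathbf 1\{\|Bq\|\le\beta\}$ is at most $C^k\prod_{i\le l}\min\{1,\beta/\sigma_i\}$.

Under the singular value decomposition, Lebesgue measure induces the density

$$c_{a,k}\prod_{i\le l}\sigma_i^{|a-k|}\prod_{i<j\le l}(\sigma_i^2-\sigma_j^2)$$

on the ordered singular values, see [7]. The constant $c_{a,k}$ is $2^{-l}$ times a product of $2l$ areas of unit spheres. So the density is at most $C^{l}\prod_{i\le l}\sigma_i^{a+k-2i}$. Since $t\le\beta$, we also have

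$$\min\{1,\beta/\sigma_i\}\max\{1,t/\sigma_i\}\le\beta/\sigma_i.\tag{4.3}$$

Thus, for each $i<l$, the factors with index $i$ have a product of at most $\beta\sigma_i^{a+k-2i-2}\le\beta$. It remains to integrate the factors with $i\ge l$ over $\sigma_l$.

If $k>a$, then (4.3) also applies to $i=a$, and these factors contribute at most

$$\int_0^{2h}\sigma^{k-a}\,\frac\beta\sigma\,\frac1h\,h^{-(k-1-a)}\,d\sigma\le2^k\beta.$$

If $k\le a$, they contribute at most

$$\int_0^\eta\sigma^{a-k}h^{-(a-k+1)}\,d\sigma\le t^{a-k+1}\le\beta^{a-k+1}.$$

In both cases, multiplication by $\beta^{l-1}$ proves the claim. □

A *jet* is a tuple $(v_j,\gamma_j,A_j)_{j\in J}\in\mathbb R^P$ of numbers, vectors in $\mathbb R^n$ and symmetric matrices. These stand for values, gradients and Hessians. Let $\gamma_j^\nu$ be the block of $\gamma_j$ belonging to player $\nu$. For $S_\nu\subseteq J_\nu$, let $B_\nu$ be the matrix with columns $\gamma_j^\nu$ $(j\in S_\nu)$. For $p_\nu\in\mathbb R^{n_\nu}$, let $\tilde p_\nu\in\mathbb R^n$ be its extension by zeros.

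We define $X_\eta$ as the set of jets in the unit ball of $\mathbb R^P$ with the following property. There are $\mathcal A\subseteq\{1,\dots,m\}$, nonempty sets $S_\nu\subseteq J_\nu$, unit vectors $\mu^\nu\in\mathbb R^{S_\nu}$, and vectors $p_\nu\in\mathbb R^{n_\nu}$, $q\in\mathbb R^{\mathcal A}$ with $\max\{\|q\|,\|p_1\|,\dots,\|p_N\|\}=1$ such that

$$|v_i|\le\eta\ \ (i\in\mathcal A),\qquad\|B_\nu\mu^\nu\|\le\eta,\quad\|B_\nu^\top p_\nu\|\le\eta\ \ (\nu=1,\dots,N),\tag{4.4}$$

$$\Big\|\sum_\nu\sum_{j\in S_\nu}\mu_j^\nu A_j\tilde p_\nu+\sum_{i\in\mathcal A}q_i\gamma_i\Big\|\le\eta.\tag{4.5}$$

**Proposition 4.3.** *For $0<\eta\le1/2$, we have $\operatorname{vol}X_\eta\le C^P\eta^{n+1}\log_2^N(2/\eta)$.*

*Proof.* An *$h$-net* of a set means a maximal subset whose points have mutual distances at least $h$. A box in $\mathbb R^k$, $k\le s$, with half-sides $\beta_i$ contains at most

$$C^k\prod_i\max\{1,\beta_i/h\}\tag{4.6}$$

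points with such distances. If the box is centered at the origin, $h\le1$, and the points have norm one, the bound gains a factor $h$. Indeed, multiply the points by the numbers $1/2,\ 1/2+h/2,\dots$ not exceeding one. This gives at least $1/h$ times as many points in the box, with mutual distances at least $h/2$.

*Step 1: Types.* Put $t_\nu:=0$ if $\|p_\nu\|\le\eta$. Otherwise, let $t_\nu\in\{1,1/2,1/4,\dots\}$ satisfy $t_\nu/2<\|p_\nu\|\le t_\nu$. Choose one of the vectors $q,p_1,\dots,p_N$ that has norm one, and call it *distinguished*. A *type* consists of $\mathcal A$, the sets $S_\nu$, the numbers $t_\nu$ and the position of the distinguished vector.

There are at most $C^P\log_2^N(2/\eta)$ types. The jets of one type form a semialgebraic set $X$, and it suffices to prove $\operatorname{vol}X\le C^P\eta^{n+1}$. Put $t:=\max_\nu t_\nu$.

If $q$ is distinguished, let $\mathcal Q$ be an $\eta$-net of the unit sphere of $\mathbb R^{\mathcal A}$ and put $\vartheta:=1$. Otherwise, let $\mathcal Q$ be an $\eta$-net of the unit ball and put $\vartheta:=\eta$. In both cases,

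$$\vartheta|\mathcal Q|\le C^P\eta^{1-|\mathcal A|}.\tag{4.7}$$

If $t=0$, then $q$ is distinguished, and (4.5) gives $\|\sum_iq_i\gamma_i\|\le C\eta$ for some $q\in\mathcal Q$. Together with $|v_i|\le\eta$ $(i\in\mathcal A)$, this defines a set of volume at most $C^P\eta^{n+|\mathcal A|}$ for each $q$. So (4.7) settles this case. From now on let $t>0$, so that $t>\eta$.

*Step 2: Nets for fixed gradients.* Fix all $\gamma_j$. For each player with $t_\nu>0$, put $h_\nu:=\eta/t_\nu$ and choose

- an $\eta$-net of $\{p\mid t_\nu/2\le\|p\|\le t_\nu,\ \|B_\nu^\top p\|\le\eta\}$,
- an $h_\nu$-net of $\{\mu\mid\|\mu\|=1,\ \|B_\nu\mu\|\le\eta\}$.

If both sets are nonempty, the indicator in $W_{t_\nu}(B_\nu)$ equals one. In the singular bases of $B_\nu$, the two sets lie in boxes with half-sides $\min\{t_\nu,\eta/\sigma_i\}$ and $\min\{1,\eta/\sigma_i\}$, respectively. Apply (4.6) to both. For the second set, the gained factor $h_\nu$ cancels the last factor of the product, which is at most $1/h_\nu$. So the number of pairs of net points is at most

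$$C^{n_\nu+|S_\nu|}\,W_{t_\nu}(B_\nu).$$

If $p_\nu$ is distinguished, we restrict the first set to $\|p\|=1$ and gain a further factor $\eta=\vartheta$. For players with $t_\nu=0$, we use only $p_\nu=0$ and put $W_0:=1$.

*Step 3: Integration over the Hessians.* Replace $q$, $p_\nu$ and $\mu^\nu$ by nearest net points. Each product $p_\nu(\mu^\nu)^\top$ changes by at most $2\eta$. Hence (4.5) turns into

$$\Big\|\sum_jA_jy_j+\sum_iq_i\gamma_i\Big\|\le C\eta,\qquad y_j:=\sum_{\nu:\,j\in S_\nu}\mu_j^\nu\tilde p_\nu.\tag{4.8}$$

Since $\|y_j\|\le Ct$, this forces $\|\sum_iq_i\gamma_i\|\le Ct$.

The vectors $\tilde p_\nu$ have disjoint supports. Therefore some component of some $y_j$ has modulus at least $ct$. Regard $A_jy_j$ as a function of the $n$ entries in the corresponding column of the symmetric matrix $A_j$. This affine map is triangular after reordering, and its determinant has modulus at least $(ct)^n$. So, for fixed net points, the Hessians satisfying (4.8) fill a volume of at most $C^P(\eta/t)^n$. Fubini's theorem gives

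$$\operatorname{vol}X\le C^P\eta^{|\mathcal A|}(\eta/t)^n\,\vartheta\sum_{q\in\mathcal Q}\prod_\nu K_\nu(q),\tag{4.9}$$

where

$$K_\nu(q):=\int W_{t_\nu}(B_\nu)\,\mathbf 1\Big\{\Big\|\sum_iq_i\gamma_i^\nu\Big\|\le Ct\Big\}$$

is an integral over the unit ball in the variables $(\gamma_j^\nu)_{j\in J}$.

*Step 4: Integration over the gradients.* We claim that

$$K_\nu(q)\le C^{n_\nu|J|}\,t^{n_\nu}.\tag{4.10}$$

If $t=1$, omit the indicator. Then (4.10) is trivial for $t_\nu=0$, and it follows from Lemma 4.2 with $\beta=1$ for $t_\nu>0$.

Let $t<1$. Then $q$ is distinguished, so $\|q\|=1$. If $t_\nu=0$, we obtain (4.10) by integrating first over a vector $\gamma_i^\nu$ with $|q_i|\ge c$.

If $t_\nu>0$, extend $q$ by zeros to $\mathbb R^J$. Split it into its part $q'$ on $S_\nu$ and its remaining part $q''$, and put $\beta:=t+\|q''\|$. The indicator forces $\|B_\nu q'\|\le C\beta$. For fixed $B_\nu$, it confines the vectors $\gamma_j^\nu$ $(j\notin S_\nu)$ to a set of volume at most $C^{n_\nu|J|}(t/\beta)^{n_\nu}$. This is trivial if $\|q''\|\le t$. Otherwise it follows by integrating first over the vector whose coefficient in $q''$ has the largest modulus.

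Put $\bar q:=q'/\|q'\|$ if $\|q'\|\ge1/2$. If $\|q'\|<1/2$, then $\beta\ge1/2$, and we let $\bar q$ be any unit vector. In both cases $\|B_\nu\bar q\|\le C\beta$. Lemma 4.2 bounds the remaining integral over $B_\nu$ by $C^{n_\nu|J|}\beta^{n_\nu}$. This proves (4.10).

Inserting (4.7) and (4.10) into (4.9) gives $\operatorname{vol}X\le C^P\eta^{n+1}$. □

**Theorem 4.4.** *Let $\omega$ in (4.1) be $\varphi$-bounded. For every $\varepsilon\in(0,1]$, the perturbed GNEP violates Condition 1 with probability at most*

$$C^P\,\varepsilon\,\log_2^N(2/\varepsilon).$$

*Proof.* We may assume $\varepsilon\le c$, since the bound is trivial otherwise. Let Condition 1 fail at $z$, and apply Lemma 4.1 to the perturbed problem. Consider the jet of the perturbed functions at $x$.

For $i\in\mathcal A$, we have $|v_i|\le2\varepsilon$. Restrict $\mu^\nu$ to $S_\nu$. Then (4.2) bounds $B_\nu\mu^\nu$, the multiplier columns of $H'_\varepsilon(z)$ bound $B_\nu^\top p_\nu$, and the $x$-columns bound the vector in (4.5). Each of these bounds is $C\varepsilon$. Normalize $\mu^\nu$, and multiply $p_\nu$ by the former norm of $\mu^\nu$. Then divide $(p,q)$ by $\max\{\|q\|,\|p_1\|,\dots,\|p_N\|\}$. All scaling factors lie in $[c,C]$. So (4.4) and (4.5) hold with $C\varepsilon$ in place of $\eta$.

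Choose a grid of at most $(C/\varepsilon)^n$ points of $Q_{R+1}$ that comes within distance $\varepsilon$ of every point of this cube. The Hessians are Lipschitz continuous, so the same inequalities, with a larger $C$, hold for the jet at some grid point. All jets over the cube have norm at most some $C_1\le C$. Hence the jet at that grid point lies in $C_1X_\eta$ with $\eta=C\varepsilon\le1/2$.

At a fixed grid point, the jet is an affine function of $\omega$ with determinant one. The probability of failure is therefore at most $(C/\varepsilon)^n\varphi^PC_1^P\operatorname{vol}X_\eta$. Proposition 4.3 completes the proof. □

We arrive at the main result.

**Corollary 4.5.** *Let the functions in (1.1) have locally Lipschitz second derivatives, and perturb them according to (4.1) with a $\varphi$-bounded $\omega$. For $\delta\in(0,1)$, put*

$$\rho:=\frac{\delta}{C^P\log_2^N(2/\delta)}.$$

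*With probability at least $1-\delta$, the perturbed GNEP has the following properties for all $z^0\in\Omega$ with $x^0\in Q_R$.*

1. *If $r(z^0)\le\rho$, Algorithm 2.1 stops at or converges Q-quadratically to an FJ point $\bar z$ with $\|\bar z-z^0\|\le\min\{1/8,\ r(z^0)/\rho\}$.*
2. *If $r(z^0)\le\rho^2$, the LP-Newton method and the constrained Levenberg-Marquardt method stop at or converge Q-quadratically to an FJ point, and $r(z^k)\le2^{1-2^k}r(z^0)$. Without slack variables, this holds if $r(z^0)\le\rho^4$.*

*Moreover, with probability one, $H_0'(z)$ has full row rank at every FJ point in $\mathbb R^s$.*

*Proof.* Put $\varepsilon:=\delta/(K\log_2^N(2/\delta))$ with $K\ge1$. Then $\log_2(2/\varepsilon)\le(1+N+\log_2K)\log_2(2/\delta)$. By Theorem 4.4, Condition 1 fails with probability at most

$$\delta\,C^P(1+N+\log_2K)^N/K.$$

Since $N\le P\le\Lambda^3$, this is at most $\delta$ if $K$ is a sufficiently large absolute power of $\Lambda^P$. Theorems 3.2 and 3.3 give both assertions with $\rho=c\varepsilon$. For the last statement, let $\varepsilon\to0$ in Theorem 4.4 for each $R\in\mathbb N$, and use Proposition 3.1. □

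Because $F$ has Lipschitz constant at most $C$ on $\mathcal B$, these thresholds divided by $C$ are also radii of convergence around the FJ points, for starting points in $\Omega$ over $Q_R$.

**Remark 4.6.** The last statement implies the genericity theorem [10, Corollary 4.2]. Consider the $C^2$ problems for which $H_0'$ has full row rank at all FJ points over a given cube. By the compactness argument of Proposition 3.1, they form an open set for the $C^2$-norm on that cube. A locally finite cover of $\mathbb R^n$ by cubes shows that the property over all of $\mathbb R^n$ is open in the Whitney topology.

Over a fixed cube the property is also Whitney dense. To see this, approximate the data by smooth functions, and add a small admissible perturbation (4.1) multiplied by a cut-off function that equals one near the cube. The Whitney topology has the Baire property [12, Chapter 2], so density over $\mathbb R^n$ follows.

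## 5. Affine perturbations of polynomial problems

In this section all problem functions are polynomials of degree at most $D$. Let $T_i$ be the coordinate projection of $\mathbb R^n$ that keeps the blocks of the players $\nu$ with $i\in I_\nu$. For $(a,b)\in\mathbb R^n\times\mathbb R^m$, consider

$$\theta_\nu(x)+(a^\nu)^\top x^\nu,\qquad g_i(x)+x^\top T_ia+b_i.\tag{5.1}$$

This perturbation leaves all Hessians unchanged, so it preserves convexity and affine constraints. A constraint that belongs to one player and involves only that player's variables also keeps this form.

We need a version of Yomdin's quantitative Sard theorem [20], see also [14]. We include a proof because we need a constant that is explicit in both dimensions.

**Lemma 5.1.** *Let $k,l\le s$, and let $\Phi:\mathbb R^k\to\mathbb R^l$ be polynomial of degree at most $D+1$. Let $U=\prod_i(-\beta_i,\beta_i)$ with $\beta_i\le C$, and suppose that $\|\Phi'\|\le C$ on $U$. For $0<\eta\le1$, the set*

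$$V:=\{\Phi(y)+\eta v\mid y\in U,\ \sigma(\Phi'(y))<\eta,\ \|v\|<1\}$$

*has volume at most $C^s\eta$.*

*Proof.* Let $\mathcal W$ be the bounded open set of all $\zeta=(y,v,u)\in\mathbb R^{k+2l}$ with

$$y_i^2<\beta_i^2\ \ (i\le k),\qquad\|v\|^2<1,\qquad\|u\|^2<1,\qquad\|\Phi'(y)^\top u\|^2<\eta^2\|u\|^2.$$

Let $\psi$ be the product of the differences between the right and left sides. It has degree at most $C$, is positive on $\mathcal W$, and vanishes on the boundary. With $\Theta(\zeta):=\Phi(y)+\eta v$, we have $V=\Theta(\mathcal W)$. On $\mathcal W$, the Jacobian $\Theta'$ has full row rank and $\sigma(\Theta')\le2\eta$. So its $l\times l$ minors have modulus at most $C^s\eta$.

By Sard's theorem, the map $(\zeta,\kappa)\mapsto\nabla\log\psi(\zeta)+\Theta'(\zeta)^\top\kappa$ on $\mathcal W\times\mathbb R^l$ has a regular value $\chi$. Its preimage $Y$ is empty or an $l$-dimensional manifold. The function $\log\psi(\zeta)-\chi^\top\zeta$ attains its maximum on every nonempty fiber of $\Theta$ in $\mathcal W$. By the Lagrange multiplier rule, every point of $V$ therefore equals $\Theta(\zeta)$ for some $(\zeta,\kappa)\in Y$. The area formula gives

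$$\operatorname{vol}V\le\int_Y|d\Theta_1\wedge\dots\wedge d\Theta_l|\le C^s\eta\sum_{|I|=l}\int_Y|d\zeta_I|.$$

By the area formula again, $\int_Y|d\zeta_I|$ is the integral, over the values of $\zeta_I$, of the number of preimages in $Y$ at which $d\zeta_I\ne0$. For fixed $\zeta_I$, these preimages are nonsingular solutions of the square polynomial system

$$\nabla\psi+\psi\,(\Theta'^\top\kappa-\chi)=0$$

in the remaining $k+2l$ unknowns. By Bézout's theorem, there are at most $C^s$ of them. The range of $\zeta_I$ has volume at most $C^s$, and there are at most $2^{3s}$ sets $I$. □

**Theorem 5.2.** *Let the problem functions be polynomials of degree at most $D$, and let $(a,b)$ in (5.1) be $\varphi$-bounded. For every $\varepsilon\in(0,1]$, the perturbed GNEP violates Condition 1 with probability at most $C^s\varepsilon$. Consequently, all conclusions of Corollary 4.5 hold for this perturbation with $\rho=\delta/C^s$.*

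*Proof.* Using the unperturbed functions, define $\Phi=(\Phi^1,\Phi^2)$ by

$$\Phi^1(z):=-\Psi(z),\qquad\Phi^2_i(z):=-g_i(x)-w_i-x^\top T_i\Phi^1(z).$$

Let $\widetilde H$ consist of the first and third blocks of the perturbed map $H$. If $e(z)=0$, the multipliers of each player sum to one. These two blocks then equal

$$a-\Phi^1(z)\qquad\text{and}\qquad\big(b_i-\Phi_i^2(z)+x^\top T_i(a-\Phi^1(z))\big)_i.$$

Hence

$$\widetilde H(z)=T(x)\big((a,b)-\Phi(z)\big)\quad\text{whenever }e(z)=0,\tag{5.2}$$

where $T(x)$ is block triangular with two identity blocks on the diagonal. On $Q_{R+2}$, the matrix $T$, its inverse and its derivative are bounded by $C$.

Let $\varepsilon\le c$, let Condition 1 fail at $z$, and take $(p,q)$ from Lemma 4.1. Let $S$ be the set of $\varepsilon$-free variables. Let $E_S$ be the affine space on which $e=0$ and all variables outside $S$ vanish. By (4.2), $S$ contains a multiplier of each player, and there is $z'\in E_S$ with the same $x$ and $\|z'-z\|\le C\varepsilon$.

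Eliminating one multiplier per player gives coordinates on $E_S$. In these coordinates, $z'$ lies in a box as in Lemma 5.1 that does not depend on $(a,b)$.

At $z'$, both $\widetilde H$ and the derivative of $(p,q)^\top\widetilde H$ along $E_S$ have norm at most $C\varepsilon$. By (5.2), $\|\Phi(z')-(a,b)\|\le C\varepsilon$. Differentiating (5.2) along $E_S$ and testing with $(p,q)$ gives $\sigma((\Phi|_{E_S})'(z'))\le C\varepsilon$, because $\|T(x)^\top(p,q)\|\ge c$.

Thus $(a,b)$ belongs to the set $V$ of Lemma 5.1 for $\Phi|_{E_S}$ and $\eta=C\varepsilon$. There are at most $2^s$ sets $S$, and the density is at most $\varphi^{n+m}$. This proves the probability bound. The remaining assertions follow from Section 3 as before. □

## 6. Sharpness of the estimates

The first example shows that the full row rank condition alone does not give a singly exponential bound.

**Example 6.1.** Let $N=n\ge3$. Each player has one variable and no constraints, and

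$$\theta_1=\tfrac12(x_1-\tfrac12)^2,\qquad\theta_\nu=\tfrac12(x_\nu-x_{\nu-1}^2)^2\ \ (1<\nu<n),\qquad\theta_n=\tfrac13x_n^3-x_nx_{n-1}.$$

There are exactly two FJ points. They have $\xi=(1,\dots,1)$, $x_\nu=2^{-2^{\nu-1}}$ for $\nu<n$, and $x_n=\pm2^{-2^{n-3}}$. At both points $H'$ is nonsingular.

However, the column of $x_n$ in $H'$ vanishes whenever $x_n=0$. If the Levenberg-Marquardt method starts at the midpoint of the two solutions, it keeps $x_n=0$ and cannot converge to an FJ point. So its radius of convergence is at most $2^{-2^{n-3}}$.

The second example does not depend on the method, and it applies to both (4.1) and (5.1).

**Example 6.2.** Let all objectives be zero, let all players share the single constraint

$$g(x)=\sum_{j=1}^n(x_j^2-1)^2\le0,$$

and let $R=2$. Take the coefficients of the perturbation independent and uniformly distributed. The constant $b$ added to $g$ ranges over $[-1,1]$, and all other coefficients range over $[-1/(80n^2),1/(80n^2)]$. Then $\Lambda$ is polynomial in $n$. The nonconstant part $\pi$ of the perturbation of $g$ satisfies $|\pi|\le1/20$ on $Q_2$.

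For $\kappa\in\{-1,1\}^n$, let $x_\kappa$ minimize $g+\pi$ on $\kappa+Q_{1/2}$, with value $v_\kappa$. Then $|v_\kappa|\le1/20$. At points of this cube with $\|x-\kappa\|_\infty\ge1/4$, we have $g\ge49/256>1/10$. Hence $\|x_\kappa-\kappa\|_\infty<1/4$, and $x_\kappa$ is a stationary point of $g+\pi$.

Suppose that $0<v_\kappa+b\le\varepsilon$. The point with $x=x_\kappa$, $\xi=0$, $w=0$ and $\lambda^\nu=1$ for all $\nu$ has residual at most $\varepsilon$. Yet no FJ point lies within distance $1/4$ of it, because the whole cube $\kappa+Q_{1/2}$ is infeasible.

If $\kappa_j=1$ and $\kappa_j'=-1$, then $v_\kappa-v_{\kappa'}$ is strictly increasing in the coefficient of $x_j$ in $\pi$. So the $2^n$ values $v_\kappa$ are almost surely distinct, and the corresponding intervals for $b$ are disjoint for small $\varepsilon$. Let $p(\varepsilon)$ be the probability that some point of $\Omega$ over $Q_2$ has residual at most $\varepsilon$ and no FJ point within distance $1/4$. Fatou's lemma gives

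$$\liminf_{\varepsilon\to0}p(\varepsilon)/\varepsilon\ge2^{n-1}.$$

In this example, any threshold $\rho(\delta)$ for which assertion 1 of Corollary 4.5 holds must therefore satisfy

$$\limsup_{\delta\to0}\rho(\delta)/\delta\le2^{1-n}.$$

Since $s\le3n+1$ here, Theorem 5.2 gives $\rho=\delta\,2^{-O(n\log n)}$. Thus Theorem 5.2 has the optimal order in $\delta$, and on this family its constant is optimal up to a factor $O(\log n)$ in the exponent. Corollary 4.5 has the optimal order in $\delta$ up to the logarithms. We leave open whether these logarithms are necessary, whether its exponent $P$ can be lowered to $s$, and whether the thresholds for the two undamped methods can be enlarged.
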